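# A Short Proof of Stationarity for Two Proximal-Point Algorithms with Application to Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Mohamad and Broniatowski compute divergence-based estimators with two proximal-point extensions of the EM algorithm. Their main result is that limit points are stationary even when the proximal term does not identify the parameter. We prove it by comparing values of the objective, with no optimality equations and no subdifferential calculus. For the first algorithm, the proof is one chain of inequalities, which shortens the known majorization-minimization argument. For the two-step algorithm, the same inequality is read at two consecutive iterations. This also removes a hypothesis on successive iterates which had been left as an open problem.

**Index Terms.** EM algorithm, majorization-minimization, mixture model, proximal-point algorithm, stationary point.

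## Introduction

An iteration of the EM algorithm [1] maximizes the log-likelihood minus a penalty on the change in the conditional distribution of the labels, see [2] and [3]. In order to obtain robust estimators, Al Mohamad and Broniatowski [4] keep the penalty and replace the log-likelihood by an estimated divergence. They study two algorithms. The first one updates all parameters together. The second one updates the proportions of a mixture, and then the parameters of its components.

The penalty may vanish between distinct parameters, so it does not force successive iterates to approach each other. The main theorem of [4], made of its Propositions 4 and 5, states that limit points are stationary nonetheless. Proposition 4, which also appears in [5], treats the first algorithm and allows a nondifferentiable objective. Proposition 5 treats the two-step algorithm, provided that the successive differences of the component parameters tend to zero. Remark 3 of [4] leaves this condition as an open problem. The two-step algorithm is also the subject of [6], of which we have seen only the abstract. Our comparisons refer to [4].

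We prove both propositions in a few lines, without the additional condition. The ideas we use have the following sources.

- The shortest earlier argument we know for algorithms of the first kind is that of Razaviyayn, Hong and Luo [7, Theorem 1]. They compare the next iterate with a fixed test point, and deduce that a limit point minimizes its own penalized objective. We use the same comparison. Chrétien and Hero [3, Theorem 3.2.1] had reached this conclusion by a longer route.
- The gradient of the penalty is controlled through its nonnegativity in [3, Corollary 3.2.2] and, for Lipschitz gradients, by Mairal [8, Proposition 2.5].
- Treating one block by the step which leaves an iterate, and the other by the step which produced it, is the idea behind the two-block Gauss–Seidel theorem of Grippo and Sciandrone [9]. See also Tseng [10].
- The penalty between the limits of consecutive iterates is zero, as observed in [4].

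Our contribution is to show that these observations suffice, and that the other steps of the earlier proofs can be dropped. For the first algorithm taken alone, the result is a modest shortening of the proof in [7] and not a new method. The larger gain concerns the two-step algorithm, which the theorems of [7] do not cover.

Section I describes the algorithms. Section II contains the theorem, its proof and a comparison with earlier proofs. Section III gives examples which show the role of the assumptions.

## I. A Description of the Two Algorithms

### A. Context and notations

We observe $y_1,\dots,y_n$ from a model $(p_\phi)_{\phi\in\Phi}$, $\Phi\subset\mathbb R^d$, with unobserved labels in a space $\mathcal X$. Let $h_i(x|\phi)>0$ be the conditional density of the label given $y_i$. For a function $\psi\ge0$ with $\psi(1)=0$, the proximal term is

$$D_\psi(\phi,\phi')=\frac1n\sum_{i=1}^n\int_{\mathcal X}\psi\!\left(\frac{h_i(x|\phi)}{h_i(x|\phi')}\right)h_i(x|\phi')\,dx .$$

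The proof uses this formula only through

$$D_\psi\ge0,\qquad D_\psi(\phi,\phi)=0. \tag{1}$$

We write $F(\phi)=\hat D(p_\phi,p_T)$ for the estimated divergence between the model and the true density. Its particular form plays no role.

### B. The one-step and the two-step algorithms

Starting from $\phi^0\in\Phi$, the first algorithm chooses

$$\phi^{k+1}\in\operatorname*{arg\,min}_{\phi\in\Phi}\ F(\phi)+D_\psi(\phi,\phi^k). \tag{2}$$

For a mixture, write $\phi=(\lambda,\theta)$, where $\lambda$ contains the proportions and $\theta$ the parameters of the components. The last proportion is determined by the others and is omitted, so that $\Phi$ can have interior points. The two-step algorithm chooses

$$\lambda^{k+1}\in\operatorname*{arg\,min}_{\lambda:\,(\lambda,\theta^k)\in\Phi}\ F(\lambda,\theta^k)+D_\psi((\lambda,\theta^k),\phi^k), \tag{3}$$

$$\theta^{k+1}\in\operatorname*{arg\,min}_{\theta:\,(\lambda^{k+1},\theta)\in\Phi}\ F(\lambda^{k+1},\theta)+D_\psi((\lambda^{k+1},\theta),\phi^k). \tag{4}$$

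Ties are broken arbitrarily.

### C. An inequality shared by both algorithms

We call *candidates of iteration $k$* the points over which that iteration minimizes. For (2), they are all the points of $\Phi$. For (3, 4), they are the points of $\Phi$ of the form $(\lambda,\theta^k)$ or $(\lambda^{k+1},\theta)$. In both cases,

$$F(\phi^{k+1})+D_\psi(\phi^{k+1},\phi^k)\le F(\phi)+D_\psi(\phi,\phi^k)\quad\text{for every candidate }\phi. \tag{5}$$

For (2), this is the definition. For (3, 4), the point $\phi^{k+1}$ is a best candidate of the second form. These include $(\lambda^{k+1},\theta^k)$, which is a best candidate of the first form.

## II. Stationarity of the Limit Points of $\phi^k$

### A. Assumptions and main result

Following Wu [11] and [4], set $\Phi^0=\{\phi\in\Phi: F(\phi)\le F(\phi^0)\}$. We keep the labels of [4] for the assumptions.

- **A1.** $F$ is continuous on $\Phi$. The functions $D_\psi$ and $\nabla_1D_\psi$ (the gradient in the first argument) exist and are continuous on $\Phi\times\Phi$.
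- **AC.** $F$ is continuously differentiable.
- **A2.** $\Phi^0$ is compact and contained in $\operatorname{int}\Phi$.
- **A3.** $D_\psi(\phi,\phi')>0$ whenever $\phi\ne\phi'$.

The identifiability condition A3 will not be assumed.

Under A1 and A2, the iterates exist. Indeed, by induction, each minimization has a feasible point whose penalized value is at most $F(\phi^0)$. It can therefore be restricted to $\Phi^0$, or to a slice of $\Phi^0$, which is compact.

**Definition 1** ([12, Definition 8.3]). A vector $w$ is a *regular subgradient* of $F$ at $\bar\phi$, written $w\in\hat\partial F(\bar\phi)$, if

$$F(\bar\phi+v)\ge F(\bar\phi)+\langle w,v\rangle+o(\|v\|).$$

It is a *subgradient*, written $w\in\partial F(\bar\phi)$, if it is a limit of vectors $w^j\in\hat\partial F(\alpha^j)$ with $\alpha^j\to\bar\phi$ and $F(\alpha^j)\to F(\bar\phi)$. In particular, $\hat\partial F(\bar\phi)\subset\partial F(\bar\phi)$.

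**Theorem 1.** *Assume A1 and A2, and let $\bar\phi$ be a limit point of $(\phi^k)_k$.*

*(a) For algorithm (2),*

$$F(\bar\phi)\le F(\bar\phi+v)+o(\|v\|)\qquad\text{as }v\to0. \tag{6}$$

*In other words, $0\in\hat\partial F(\bar\phi)$, and hence $0\in\partial F(\bar\phi)$.*

*(b) For algorithm (3, 4), inequality (6) holds for increments of the form $v=(u,0)$ and for increments of the form $v=(0,u)$.*

*(c) For both algorithms, $\nabla F(\bar\phi)=0$ as soon as $F$ is differentiable at $\bar\phi$, in particular under AC.*

Parts (a) and (c) contain Proposition 4 of [4]. Part (c) contains its Proposition 5, without the hypothesis $\|\theta^{k+1}-\theta^k\|\to0$. The statement of that proposition does not list AC, but its proof uses AC and its conclusion presupposes a gradient. Section III-B shows that differentiability cannot simply be omitted.

*Proof.* The point $\phi^k$ is a candidate of iteration $k$, so (5) and (1) give

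$$0\le D_\psi(\phi^{k+1},\phi^k)\le F(\phi^k)-F(\phi^{k+1}). \tag{7}$$

Thus the iterates and $\bar\phi$ lie in $\Phi^0\subset\operatorname{int}\Phi$, and $F(\phi^k)$ decreases to $F(\bar\phi)$. Besides, a nonnegative differentiable function has zero gradient at an interior zero. Hence, for any $z\in\Phi$,

$$D_\psi(\bar\phi,z)=0\quad\Longrightarrow\quad D_\psi(\bar\phi+v,z)=o(\|v\|). \tag{8}$$

*Part (a).* For $\phi=\bar\phi+v\in\Phi$,

$$F(\bar\phi)=\inf_kF(\phi^{k+1})\le F(\phi)+\inf_kD_\psi(\phi,\phi^k)\le F(\phi)+D_\psi(\phi,\bar\phi)=F(\phi)+o(\|v\|).$$

The first inequality comes from (5). The second holds because $D_\psi(\phi,\cdot)$ is continuous and $\bar\phi$ is in the closure of the iterates. The last equality is (8) with $z=\bar\phi$.

*Part (b).* Since $\Phi^0$ is compact, $(\phi^k,\phi^{k-1})$ tends to a pair $(\bar\phi,\phi')$ along some subsequence. By (7) and continuity, $D_\psi(\bar\phi,\phi')=0$. Fix $v$ with $\bar\phi+v\in\operatorname{int}\Phi$. For large $k$ in the subsequence:

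- if $v=(u,0)$, then $\phi^k+v=(\lambda^k+u,\theta^k)$ is a candidate of iteration $k$;
- if $v=(0,u)$, then $\phi^k+v=(\lambda^k,\theta^k+u)$ is a candidate of iteration $k-1$.

Write (5) for this candidate at the indicated iteration, and pass to the limit:

$$F(\bar\phi)\le F(\bar\phi+v)+D_\psi(\bar\phi+v,z).$$

Here $z=\bar\phi$ in the first case and $z=\phi'$ in the second. Neither point depends on $v$, so the last term is $o(\|v\|)$ by (8).

*Part (c).* For both algorithms, (6) holds along every coordinate axis, in both directions. Every partial derivative of $F$ at $\bar\phi$ is therefore zero. ∎

**Remark 1.** Suppose that the sequence (2) exists and that $\bar\phi$ is an interior limit point. The chain in part (a), with its first equality replaced by $\le$, needs only three properties at $\bar\phi$: lower semicontinuity of $F$, upper semicontinuity of each $D_\psi(\phi,\cdot)$, and differentiability of $D_\psi(\cdot,\bar\phi)$. This is useful for the dual estimator of a divergence, which has the form $F(\phi)=\sup_\alpha f(\alpha,\phi)$. Such a function is lower semicontinuous whenever each $f(\alpha,\cdot)$ is continuous. The regularity theory for suprema in [4, Section II] is then not needed for stationarity.

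**Remark 2.** Propositions 2 and 3 of [4] follow from the same proof. Boundedness of $\Phi^0$ served only to produce $\phi'$. If $\phi^{k+1}-\phi^k\to0$, we may take $\phi'=\bar\phi$, so it suffices that $\Phi^0$ be closed and contained in $\operatorname{int}\Phi$. Under A1, A2 and A3, inequality (7) puts every limit point of $(\phi^k,\phi^{k-1})$ on the diagonal, so that $\phi^{k+1}-\phi^k\to0$.

### B. Comparison with earlier proofs

After obtaining $D_\psi(\bar\phi,\phi')=0$, the proofs in [4] show that the conditional densities at the two points agree almost everywhere. They then differentiate $D_\psi$ under the integral sign and pass to the limit in the optimality equations of the iterates. A separate argument, based on outer semicontinuity of the subdifferential, treats a nondifferentiable objective. None of these steps occurs above.

The additional hypothesis in [4] comes from the optimality equation of (3). That equation holds at the intermediate point $(\lambda^{k+1},\theta^k)$, which is not known to be close to an iterate. Our test points are perturbations of $\phi^k$ itself, so the location of the intermediate point is irrelevant.

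The proof of [7, Theorem 1] has two stages. It first reaches $F(\bar\phi)\le F(\phi)+D_\psi(\phi,\bar\phi)$ by interlacing a convergent subsequence with its successors. It then takes directional derivatives and uses a tangency hypothesis, which is verified separately in [7, Proposition 1]. In part (a), the first stage becomes an infimum. The second reduces to (8), because the inequality is then the definition of $0\in\hat\partial F(\bar\phi)$. This also gives the conclusion required in [4], which directional stationarity alone does not imply (Section III-C).

The block result [7, Theorem 2] does not apply to (3, 4). It asks for unique minimizers in all blocks but at most one. It also asks that each surrogate touch the objective at the current point, whereas the penalty in (4) is still centered at $\phi^k$ after $\lambda$ has moved. Another possible route is to treat the conditional densities as a third block, as in [13], and to invoke [10]. This would require both the general theorem of [10] and a verification of its hypotheses for the enlarged problem.

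## III. Examples

These examples are not used in the proof of Theorem 1.

### A. A Gaussian mixture without identifiability

Take $\psi(t)=t-1-\log t$ and the model $\lambda\mathcal N(\mu_1,1)+(1-\lambda)\mathcal N(\mu_2,1)$ on $\Phi=(0,1)\times\mathbb R^2$. Then $D_\psi$ is smooth, and

$$\log\frac{h_i(1|\phi)}{h_i(2|\phi)}=\log\frac{\lambda}{1-\lambda}-\frac{\mu_1^2-\mu_2^2}{2}+(\mu_1-\mu_2)y_i. \tag{9}$$

Adding $t$ to both means and $t(\mu_1-\mu_2)$ to $\log\frac\lambda{1-\lambda}$ leaves (9) unchanged. Thus A3 fails, as noted in [4]. Theorem 1 still shows that both algorithms have only stationary limit points, for any differentiable estimated divergence and any initialization satisfying A2.

### B. The two-step algorithm with a nondifferentiable objective

Remark 1 of [4] leaves open whether $0\in\partial F(\bar\phi)$ holds for the two-step algorithm without AC. It does not follow from A1, A2 and A3. The obstruction is the classical stalling of coordinate descent at a kink.

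In the previous model, fix $\mu_2=0$, put $\theta=\mu_1$, and suppose $y_1\ne y_2$. The values of (9) for $i=1,2$ determine $\theta$ and then $\lambda$, so A3 holds. Consider the following objective, which is chosen for illustration and is not derived from a divergence:

$$F(\lambda,\theta)=2|\lambda-\theta|+|\lambda+\theta-1|,\qquad \phi^0=\left(\tfrac35,\tfrac35\right).$$

Assumption A1 holds. Since $F\ge\max(|2\lambda-1|,|2\theta-1|)$ and $F(\phi^0)=\frac15$, the set $\Phi^0$ is a closed subset of $[\frac25,\frac35]^2$. Hence A2 holds too.

Moving one coordinate of $\phi^0$ by $t$ gives the value $2|t|+|\frac15+t|\ge\frac15+|t|$. Since $D_\psi\geq 0$, algorithm (3, 4) stays at $\phi^0$.

On the other hand, $F(\phi+(t,t))=F(\phi)+2t$ for $\phi$ near $\phi^0$ and $t$ small. Every regular subgradient near $\phi^0$ therefore satisfies $w_1+w_2=2$, and $0\notin\partial F(\phi^0)$.

### C. Directional stationarity and subgradients

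Let $g(s,t)=2\sqrt{|t-s^2|}-s$, which is continuous. Its directional derivative at the origin along $(a,b)$ is $+\infty$ if $b\ne0$, and $2|a|-a\ge0$ if $b=0$. The origin is thus stationary in the sense of [7].

Along the curve $\tau\mapsto(s+\tau,\,t+2s\tau+\tau^2)$, the function equals $g(s,t)-\tau$. Every regular subgradient at $(s,t)$ therefore satisfies $w_1+2sw_2=-1$. It follows that $0\notin\partial g(0,0)$.

## IV. Conclusions

The stationarity theorem of [4] follows from inequality (5) and from the flatness of a nonnegative differentiable function at its zeros. For the one-step algorithm, zero is even a regular subgradient at every limit point. For the two-step algorithm with a differentiable objective, neither identifiability nor a condition on successive iterates is needed. The theorem concerns limit points only, and makes no claim about convergence of the whole sequence.
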